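\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A.\hspace{-1.1mm}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\risk}{\mathsf R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rad}{\widehat{\mathfrak R}_S}
\newcommand{\Qn}{\widehat Q^n}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title[Dimension-Free Robust Generalization for Multiple Kernel Learning]{Dimension-Free Generalization Bounds for Distributionally Robust and Adversarial Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Ren, Islam and Xing bound the risk of a mixture of kernels uniformly over a Kullback--Leibler (KL) ball. Such a ball can reweight the data, but it cannot move an input. We extend their theorem to ambiguity sets in which reweighting is followed by a Wasserstein perturbation of the inputs, of any radius $\epsilon$ and any order $p\in[1,\infty]$. For mixtures of radial kernels, the Wasserstein robust risk converges uniformly at the rate $\widetilde O(n^{-1/4}+p/\sqrt n)$. This rate does not depend on the dimension, the radius, the number of kernels or their bandwidths. Earlier covering bounds require more samples than dimensions. More precisely, the second term is $\bar p\,\varpi(\epsilon/\bar p)/\sqrt n$, where $\bar p=\min\{p,\sqrt n\}$ and $\varpi$ is the modulus of continuity of the feature maps. We show that this term is necessary, up to logarithms, for every radial kernel. In particular, the dimension-free rate for the Laplace kernel under $\ell_2$ attacks is $\widetilde\Theta(n^{-1/4})$. Using $N$ random features per kernel in dimension $d$ adds $\widetilde O(\sqrt{d/N})$.
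\end{abstract}
\maketitle

\section{Introduction}

Multiple kernel learning (MKL) lets the data choose both a predictor and the mixture of base kernels that represents it. When the test data may be altered by an adversary, one would like the training sample to certify the risk of whichever predictor is chosen.

Khuzani, Ren, Islam and Xing \cite[Theorem 4.9]{KRIX} give such a certificate for a KL ball around the data distribution $Q$. For an $L$-Lipschitz loss with values in $[0,B]$, they state that with probability $1-\delta$, every predictor in the MKL class $\F$ satisfies
\begin{equation}\label{eq:source}
\sup_{\KL(P\|Q)\le r}\E_P[\ell]\le 2\E_{\Qn}[\ell]+\frac{2L}{B}\mathfrak R^n(\F)+B\sqrt{\frac{8\log(2/\delta)}n}+\frac{Br}2 .
\end{equation}
Every $P$ on the left is absolutely continuous with respect to $Q$. The inequality therefore says nothing about attacks that move inputs off the support of the data, although these attacks motivate \cite{KRIX}.

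We prove a certificate for an adversary who both reweights and moves the inputs. The main difficulty is that the worst perturbation depends on the predictor and ranges over a $d$-dimensional set. Any cover of the class that is accurate at all perturbed inputs has size exponential in $d$. We instead cover the class only up to rotations about each training point, which a Euclidean adversary does not notice. The size of this cover does not depend on $d$.

\subsection{Related works}

\subsubsection{Multiple kernel learning} Without an adversary, the Rademacher complexity of a convex mixture of $m$ kernels is $O(\sqrt{\log(2m)/n})$ \cite{CMR}. Infinite families of Gaussian kernels are treated in \cite{YC}. As in \cite{KRIX}, we allow the kernels to be replaced by the random features of Rahimi and Recht \cite{RR}.

\subsubsection{Distributionally robust optimization} Uniform convergence of Wasserstein robust risks is proved in \cite{LR,SND,LM}. The closest work is that of Birrell and Shen \cite{BS}, who combine transport with $f$-divergence reweighting. These results hold for general classes, but they rely on covering numbers in the supremum norm. Already the functions $K(c,\cdot)$, $\|c\|\le1$, have covering number $e^{\Omega(d)}$, so for kernel classes the resulting bounds are at least of order $\sqrt{d/n}$. Gao \cite{Gao} avoids the curse of dimensionality for a different question, namely bounding the nominal risk by a robust empirical risk with a shrinking radius. For KL balls, Li \cite{Li} shows that estimating the robust risk of a single loss to accuracy $\eta$ can take $\exp(\Omega(Br/\eta))$ samples.

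\subsubsection{Adversarial training} Adversarial Rademacher complexity is understood for linear predictors, for which the attack has a closed form \cite{YRB,AFM}. Mustafa, Lei and Kloft \cite{MLK} handle nonlinear classes by covering the perturbation set, at the cost of a factor $\sqrt d$. Xiao et al.\ \cite{XSLS} obtain logarithmic dependence on $d$ for networks with entrywise $\ell_1$ constraints. For kernel machines one can relax the attack to a ball in feature space \cite{SKM,Rib}. The relaxed risk is an upper bound whose excess over the true robust risk does not vanish with $n$. For convex losses, stability \cite{SSSS} gives dimension-free guarantees for a regularized minimizer, but no bound that holds for all predictors. We know of no earlier dimension-free uniform convergence bound for the exact robust risk over a ball in the Hilbert space of a radial kernel.

Our proofs borrow the perceptron covering argument \cite{Zhang}, random sketches of inner products \cite{KNR,AK}, and the use of the nearest point as an anchor, which comes from terminal embeddings \cite{NN}. The treatment of random features uses Maurey's method in the manner of \cite{RV}.

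\subsection{Paper outline}
\begin{itemize}[leftmargin=*]
\item \textit{The robust risk}: Section \ref{sec:prelim} defines the predictors and the ambiguity set.
\item \textit{Duality}: Section \ref{sec:dual} expresses the robust risk through penalized losses.
\item \textit{Generalization bounds}: Section \ref{sec:results} states the upper and lower bounds, and Section \ref{sec:disc} lists what they leave open. The appendices contain the proofs.
\end{itemize}

\section{Preliminaries and the Robust Risk for Kernel Learning}\label{sec:prelim}

\subsection{Reproducing kernel Hilbert spaces and random features}
Write $\mathcal H_K$ for the reproducing kernel Hilbert space (RKHS) of a kernel $K$. We use the following standard fact: if $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ in some Hilbert space, then
\begin{equation}\label{eq:feature}
\|\langle b,\Phi(\cdot)\rangle\|_{\mathcal H_K}\le\|b\|.
\end{equation}
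We consider base kernels on $\R^d$ of Sch\"onberg's form
\begin{equation}\label{eq:radial}
K_j(x,x')=\psi_j(\|x-x'\|),\qquad \psi_j(t)=\int_{[0,\infty)}e^{-st^2}\nu_j(ds),\qquad j=1,\dots,m,
\end{equation}
where the $\nu_j$ are probability measures. Gaussian, Laplace and Mat\'ern kernels are examples. For $\omega$ in the simplex $\mathrm S_m^+$, let $K_\omega=\sum_j\omega_jK_j$. Define
\[
\varpi(t)=\max_j\sqrt{2(1-\psi_j(t))}\le\sqrt2 .
\]
Then $|f(x)-f(x')|\le\|f\|_{\mathcal H_{K_\omega}}\varpi(\|x-x'\|)$. The function $\varpi$ is nondecreasing, and $\varpi(at)\le a\varpi(t)$ for $a\ge1$.

Let $\mu_j$ be the law of $\xi=(\zeta,b)$, where $s\sim\nu_j$, $\zeta\sim\mathsf N(0,2sI_d)$ given $s$, and $b$ is independent and uniform on $[-\pi,\pi]$. With $\varphi(x;\xi)=\sqrt2\cos(\langle\zeta,x\rangle+b)$, we have $K_j(x,x')=\E_{\mu_j}[\varphi(x;\xi)\varphi(x';\xi)]$. Draw $\xi_j^1,\dots,\xi_j^N$ i.i.d.\ from $\mu_j$, independently of the data, and set
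\begin{align*}
\F_{m,N}(R)&=\Big\{\frac1{\sqrt N}\sum_{j,k}\sqrt{\omega_j}\,\beta_j^k\,\varphi(\cdot\,;\xi_j^k):\ \|\beta\|\le R,\ \omega\in\mathrm S_m^+\Big\},\\
\F_{m,\infty}(R)&=\bigcup_{\omega\in\mathrm S_m^+}\{f:\|f\|_{\mathcal H_{K_\omega}}\le R\}.
\end{align*}
The first is the class of \cite{KRIX}, with the radius renamed. Its members satisfy $|f|\le\sqrt2R$. Members of the second satisfy $|f|\le R$.

For a sample $S=(x_i,y_i)_{i\le n}$ drawn i.i.d.\ from $Q$, let $\Qn$ be the empirical measure. With independent random signs $\varepsilon_i$, let $\Rad(\mathcal G)=\E_\varepsilon\sup_{g\in\mathcal G}n^{-1}\sum_i\varepsilon_ig(x_i,y_i)$ and $\mathfrak R^n=\E_S\Rad$.

\subsection{The ambiguity set}
Fix $p\in[1,\infty]$ and $\epsilon\ge0$. For $r\ge0$, the robust risk is
\begin{equation}\label{eq:risk}
\risk_r(f;Q)=\sup\Big\{\E\,\ell(Y,f(X+u)):\ \KL(\mathrm{Law}(X,Y)\|Q)\le r,\ \ (\E\|u\|^p)^{1/p}\le\epsilon\Big\}.
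\end{equation}
The supremum is over joint laws of $(X,Y,u)$. For $p=\infty$ the last constraint reads $\|u\|\le\epsilon$ almost surely. The case $\epsilon=0$ is the left side of \eqref{eq:source}. The case $r=0$ is the Wasserstein robust risk with fixed labels, and for $p=\infty$ it is the usual $\ell_2$ adversarial risk.

\section{Dual Form of the Distributionally Robust Risk}\label{sec:dual}

For bounded $Z$, the change of measure formula of \cite{HH} gives
\begin{equation}\label{eq:kl}
\mathsf K_r(Z;Q):=\sup_{\KL(P\|Q)\le r}\E_PZ=\inf_{a>0}\frac{r+\log\E_Qe^{aZ}}a .
\end{equation}
For $\epsilon,\lambda>0$, define the penalized loss
\[
\phi_{f,\lambda}(x,y)=\sup_{u\in\R^d}\big\{\ell(y,f(x+u))-\lambda(\|u\|/\epsilon)^p\big\},
\]
where $t^\infty$ means $0$ for $t\le1$ and $+\infty$ for $t>1$. The following is a discretized form of the usual transport duality \cite{BM}.

\begin{lemma}\textsc{(Dual Characterization)}\label{lem:dual}
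Let $\ell$ be bounded and $L$-Lipschitz in its second argument, and let $\Lambda=\{jLR/n:j=1,\dots,3n\}$. For all $f\in\F_{m,N}(R)$, all $r\ge0$ and every distribution $Q$,
\[
0\le\min_{\lambda\in\Lambda}\{\lambda+\mathsf K_r(\phi_{f,\lambda};Q)\}-\risk_r(f;Q)\le LR/n .
\]
\end{lemma}
See Appendix \ref{app:dual} for the proof.

\section{Theoretical Results}\label{sec:results}

Throughout, $n\ge3$, and $C,c>0$ denote universal constants that may change from line to line. We make two assumptions. The inputs need not be bounded.

\begin{assumption}\label{as:1} The base kernels are of the form \eqref{eq:radial}.\end{assumption}
\begin{assumption}\label{as:2} The loss $\ell$ is measurable, takes values in $[0,B]$, and is $L$-Lipschitz in its second argument.\end{assumption}

As in \cite{KRIX}, upper bounds on the risk pass to any loss dominated by $\ell$. Put
\[
\bar p=\min\{p,\sqrt n\},\qquad \mathsf S_n=\frac{\bar p\,\varpi(\epsilon/\bar p)}{\sqrt n}\le\frac{\sqrt2\,p}{\sqrt n}.
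\]

\subsection{Complexity of the penalized losses}

Most of the work goes into the next result.

\begin{proposition}\textsc{(Dimension-Free Rademacher Complexity)}\label{prop:rad}
Assume A.\ref{as:1}--A.\ref{as:2}. Let $D>0$, and let $\mathcal G$ consist of the functions
\[
(x,y)\mapsto\sup_u\{\ell(y,f(x+u))-2LR(\|u\|/D)^p\},\qquad f\in\F_{m,\infty}(R).
\]
For every $d$ and every sample $S$,
\[
\Rad(\mathcal G)\le CLR\Big(\frac{\log^{3/4}n}{n^{1/4}}+\frac{\bar p\,\varpi(D/\bar p)}{\sqrt n}\log^{5/2}n\Big).
\]
\end{proposition}
See Appendix \ref{app:rad} for the proof.

To pass to random features, choose $\Gamma>0$ with $\mu_j(\|\zeta\|>\Gamma)\le1/N$ for all $j$. For Gaussian or Laplace kernels of bandwidth at least $\sigma$, one can take $\Gamma=CN\sqrt d/\sigma$. Set $\mathsf E_\infty=0$ and
\[
\mathsf E_N=\sqrt{\frac{d\log^3\big(nN(2+\epsilon\Gamma)\big)+\log(m/\delta)}N}.
\]

\begin{lemma}\textsc{(From Random Features to Kernels)}\label{lem:rf}
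Fix $x_1,\dots,x_n$. With probability at least $1-\delta/2$ over the features, for every $f\in\F_{m,N}(R)$ there is $g\in\F_{m,\infty}(7R)$ such that $|f-g|\le CR\,\mathsf E_N$ at all points within distance $14n\epsilon$ of some $x_i$.
\end{lemma}
See Appendix \ref{app:rf} for the proof.

\subsection{Distributionally robust generalization bounds}

\begin{theorem}\textsc{(Generalization under Reweighting and Transport)}\label{thm:main}
Assume A.\ref{as:1}--A.\ref{as:2}. Let $p\in[1,\infty]$, $\epsilon>0$, $N\in\mathbb N\cup\{\infty\}$, $\delta\in(0,1)$, and
\[
\Delta=CLR\Big(\frac{\log^{3/4}n}{n^{1/4}}+\mathsf S_n\log^{5/2}n+\mathsf E_N\Big)+CB\sqrt{\frac{\log(n/\delta)}n}.
\]
With probability at least $1-\delta$ over the sample and the features, all $f\in\F_{m,N}(R)$ and all $r\ge0$ satisfy
\begin{gather}
\risk_r(f;Q)\le \mathsf U+\sqrt{2Br\,\mathsf U}+\frac{Br}3,\qquad\text{where }\mathsf U=\risk_0(f;\Qn)+\Delta,\label{eq:main1}\\
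\big|\risk_r(f;Q)-\risk_r(f;\Qn)\big|\le\inf_{t>0}\Big\{\frac{Br}t+e^t\Delta\Big\}.\label{eq:main2}
\end{gather}
For $\epsilon=0$ both conclusions hold, without A.\ref{as:1}, with $\Delta=2L\,\mathfrak R^n(\F_{m,N}(R))+4B\sqrt{\log(2/\delta)/n}$.
\end{theorem}
See Appendix \ref{app:main} for the proof. We add three comments.

First, at $r=0$ the right side of \eqref{eq:main2} equals $\Delta$. For $N=\infty$ and fixed $p<\infty$, the Wasserstein robust risk thus converges uniformly at the rate $n^{-1/4}\log^{3/4}n$, whatever the dimension, radius and base kernels.

Second, for $r>0$ and $\Delta<B$, the choice $t=\frac12\log(B/\Delta)$ bounds the right side of \eqref{eq:main2} by $2Br/\log(B/\Delta)+\sqrt{B\Delta}$. Unlike the remainder in \eqref{eq:source}, this vanishes as $\Delta\to0$. Logarithmic decay is unavoidable for KL balls even when $\epsilon=0$ \cite{Li}.

Third, the right side of \eqref{eq:main1} is at most $2\mathsf U+\frac56Br$. At $\epsilon=0$ we therefore recover the form of \eqref{eq:source}; this case is routine. The constant $\frac12$ printed in \eqref{eq:source} is too small. Take $\ell(y,\cdot)=\mathbf 1\{y=1\}$, $Q(y=1)=0.01$ and $r=0.08$. Then $P(y=1)=0.07$ is feasible, while the right side of \eqref{eq:source} tends to $0.06$.

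\subsection{A lower bound for every radial kernel}

\begin{theorem}\textsc{(Necessity of the Transport Term)}\label{thm:lower}
Assume A.\ref{as:1}. Let $p\in[1,\infty]$, $d\ge2n$ and $\varpi(\epsilon/\bar p)\ge1/n$, and let $\ell(y,v)=\min\{v_+,R\}$. There is a finitely supported $Q$ such that, for every sample of size $n$ from its support, some $f\in\F_{m,\infty}(R)$ satisfies
\[
\risk_r(f;Q)-\risk_r(f;\Qn)\ge\frac{cR\,\mathsf S_n}{\sqrt{\log n}}\qquad\text{for all }r\ge0 .
\]
\end{theorem}
See Appendix \ref{app:lower} for the proof.

Thus, for $r=0$ and $N=\infty$, the bound \eqref{eq:main2} is optimal up to logarithms among dimension-free bounds whenever $\mathsf S_n\gtrsim n^{-1/4}$. Here are two examples.
\begin{itemize}[leftmargin=*]
\item For $\psi(t)=e^{-(t/\sigma)^\alpha}$ and $p=\infty$, we have $\mathsf S_n\asymp\min\{1,(\epsilon^2/(\sigma^2n))^{\alpha/4}\}$. This is the optimal rate when $0<\alpha\le1$ and $\epsilon\gtrsim\sigma$. The Laplace kernel ($\alpha=1$) has rate $n^{-1/4}$, so the $n^{-1/2}$ sampling error of \eqref{eq:source} cannot survive input perturbations.
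\item For $\psi(t)=e^{-t^2/\sigma^2}$, we have $\mathsf S_n\asymp\min\{p,\epsilon/\sigma,\sqrt n\}/\sqrt n$. In particular, the linear dependence on $p$ in a bandwidth-free bound cannot be improved.
\end{itemize}

\section{Discussion and Concluding Remarks}\label{sec:disc}

The robust risk of a mixture of radial kernels can be certified against input perturbations, uniformly over the class, from a number of samples that does not grow with the dimension. Three questions remain. We have not shown that the term $n^{-1/4}$ is needed when it exceeds $\mathsf S_n$, as it does for fixed $p<\infty$ or for a Gaussian kernel with fixed $\epsilon/\sigma$. For random features, our bound is informative only when $N\gg d$. Finally, the results are statistical, and we give no efficient way to compute the empirical robust risk.

\appendix
\section{Proofs of the Main Results}

\textbf{Notation.} The closed Euclidean ball is $\ball(x,t)$, and $\|\cdot\|_F$ is the Frobenius norm. Covers of subsets of $\R^n$ are in the maximum norm. For a unit vector $q\in\R^T$, $O_\alpha^q$ is the rotation of $\R^T\times\R$ by the angle $\alpha$ in the plane spanned by $(q,0)$ and $(0,1)$. It acts as the identity on any further factor. Differentiating \eqref{eq:radial} shows that every mixture $\psi$ of the profiles $\psi_j$ satisfies
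\begin{equation}\label{eq:der}
|\psi'(t)|\le1/t,\qquad\|\nabla_x^2\psi(\|x\|)\|_{\mathrm{op}}\le C/\|x\|^2\qquad(t>0,\ x\ne0).
\end{equation}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}
A supremum over the conditional law of $u$ passes inside the expectation. To see this, restrict $u$ to finite sets increasing to a dense set, and use monotone convergence. For $p=\infty$ this gives $\risk_r(f;Q)=\mathsf K_r(\phi_{f,\lambda};Q)$ for every $\lambda>0$, and the claim follows.

Let $p<\infty$. The laws of $(X,Y,u)$ with $\E\|u\|^p<\infty$ that satisfy the KL constraint form a convex set. The objective and $\E\|u\|^p$ are linear on this set, and $u=0$ is strictly feasible. By Lagrange duality, $\risk_r(f;Q)=\min_{\lambda\ge0}\{\lambda+\mathsf K_r(\phi_{f,\lambda};Q)\}$, with the minimum attained at some $\lambda_*$. Put $\ell_f(x,y)=\ell(y,f(x))$. Since $\phi_{f,\lambda_*}\ge\ell_f$ and $\risk_r(f;Q)\le\mathsf K_r(\ell_f;Q)+3LR$, we have $\lambda_*\le3LR$. Round $\lambda_*$ up to a point of $\Lambda$, and use that $\phi_{f,\lambda}$ is nonincreasing in $\lambda$. \hfill$\blacksquare$

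\subsection{Proof of Proposition \ref{prop:rad}}\label{app:rad}

Rescale so that $L=R=D=1$, and write $\ell_i=\ell(y_i,\cdot)$. Since $|f|\le1$, only $\|u\|\le1$ matters in the supremum.

We may assume $p\le\sqrt n$. Indeed, for $p\ge\sqrt n$, multiplying $u\in\ball(0,1)$ by $1-n^{-1/2}\log n$ makes its penalty at most $2/n$ and changes the loss by at most $\varpi(n^{-1/2})\log n$. So all $p\in[\sqrt n,\infty]$ define the same functions up to $2/n+\varpi(n^{-1/2})\log n$, which is within the claimed bound.

Let $V(t)=2t^p$ for $t\le1$ and $V(t)=2+2p(t-1)$ for $t>1$. This function is increasing, continuously differentiable and $2p$-Lipschitz. Put
\[
\Phi_i(g)=\sup_z\{\ell_i(g(z))-V(\|z-x_i\|)\}.
\]
The restriction of $\mathcal G$ to the sample is $\mathcal A=\{(\Phi_i(f))_{i\le n}:f\in\F_{m,\infty}(1)\}$. If $|g|\le2$, only $z\in\ball(x_i,2)$ matters in $\Phi_i(g)$.

Fix an integer $1\le T\le n$, and set $\gamma=T^{-1/2}$ and $\mathsf s=p\,\varpi(1/p)$. We will show that
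\begin{equation}\label{eq:entropy}
\mathcal A\text{ has a $C\gamma$-cover of log-cardinality at most }C(T^2+\mathsf s^2T)\log^3n .
\end{equation}

\medskip\noindent\textbf{Step 1: Sparsification.}
Let $\|f\|_{\mathcal H_K}\le1$, where $K=K_\omega$ has profile $\psi$. Start with $g=0$. While some $z\in\bigcup_i\ball(x_i,2)$ has $|f(z)-g(z)|>\gamma$, add $\gamma\operatorname{sgn}(f(z)-g(z))K(z,\cdot)$ to $g$. Each step lowers $\|f-g\|_{\mathcal H_K}^2$ by more than $\gamma^2$. After padding with zeros, we obtain
\[
g=\sum_{t=1}^Ta_t\psi(\|\cdot-c_t\|),\qquad a_t\in\{0,\pm\gamma\},\quad c_t\in\ball(x_{i_t},2),\quad\|g\|_{\mathcal H_K}\le2,
\]
with $|\Phi_i(f)-\Phi_i(g)|\le\gamma$ for all $i$. Note that $\sum_t|a_t|\le\sqrt T$.

\medskip\noindent\textbf{Step 2: Reduction to rotated copies of one function.}
Suppose first that $d>2T$. For each tuple $(i_t)$, fix a $T$-dimensional linear subspace $E$ containing the points $x_{i_t}$. We can write
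\[
c_t=e_t+U\kappa_t,\qquad e_t\in E,\quad\kappa_t\in\R^T,\quad U:\R^T\to E^\perp\text{ a linear isometry}.
\]
Each $(e_t-x_{i_t},\kappa_t)$ lies in a ball of radius $2$ in dimension $2T$. If $d\le2T$, take $E=\R^d$ and $e_t=c_t$, omit $U$ and $\kappa_t$, and skip Step 3.

Let $I$ be the set of numbers $\varrho\ge1/(2n)$ that are within $4$ of some $\|x_i-x_j\|$. Fix an $n^{-2}$-net $I_0\subset I$ with $|I_0|\le Cn^4$. The \emph{record} of $g$ consists of:
\begin{enumerate}[label=(\alph*)]
\item the coefficients $a_t$ and indices $i_t$;
\item the cell of each $(e_t,\kappa_t)$ in a fixed partition of its ball into at most $(Cn^2)^{2T}$ sets of diameter at most $n^{-2}$;
\item the integers $\lfloor T\psi(\varrho)\rfloor$ for $\varrho\in I_0$;
\item the minimum and maximum of $g$ on each $\ball(c_t,1/n)$, rounded down to multiples of $\gamma$.
\end{enumerate}
As $\psi$ is monotone, (c) has at most $(|I_0|+1)^T$ values. Hence there are at most $\exp(CT^2\log n)$ records.

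Choose one representative for each record. Let $g_U$ be the representative with its isometry replaced by $U$. This replacement composes the function with an orthogonal map fixing $E$, so it preserves the norm and the record. Let $g$ have the same record and the isometry $U$. We claim that
\begin{equation}\label{eq:record}
|\Phi_i(g)-\Phi_i(g_U)|\le C\gamma\quad\text{for all }i .
\end{equation}
Corresponding centers of $g$ and $g_U$ are within $n^{-2}$ of each other. Take $z\in\ball(x_i,2)$. If $z$ is within $1/n$ of a center of $g$, then (d) and the intermediate value theorem give $z'$ with $\|z-z'\|\le3/n$ and $|g(z)-g_U(z')|\le\gamma$. The penalties at $z$ and $z'$ differ by at most $6p/n\le6\gamma$. Otherwise, the distances from $z$ to the centers of both functions lie in $I$. By (c) and \eqref{eq:der}, corresponding kernel values differ by at most $1/T+C/n$, so $|g(z)-g_U(z)|\le C\gamma$. Thus $\Phi_i(g)\le\Phi_i(g_U)+C\gamma$, and \eqref{eq:record} follows by symmetry.

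\medskip\noindent\textbf{Step 3: Covering the rotated copies.}
Fix a representative. Write $x_i=x_i^E+v_i$ with $x_i^E\in E$ and $v_i\in E^\perp$. If $\|v_i\|>n^3$, then for every $U$ all centers are at distance at least $n$ from $\ball(x_i,2)$. Changing $U$ moves each center by at most $4$. By \eqref{eq:der}, it changes $\Phi_i(g_U)$ by at most $4\sqrt T/n\le4\gamma$. We may discard these indices $i$.

On $W=E\times\R^T\times\R$, put $\bar c_t=(e_t,\kappa_t,0)$ and $\bar g=\sum_ta_t\psi(\|\cdot-\bar c_t\|)$. The pairwise distances of the centers are unchanged, so $\bar g$ has RKHS norm at most $2$. Define
\[
\Psi_i(w)=\max_{z\in W}\{\ell_i(\bar g(z))-V(\|z-(x_i^E,w)\|)\},\qquad
w_i(U)=\big(U^\top v_i,\ \|v_i-UU^\top v_i\|\big).
\]
Then $\Phi_i(g_U)=\Psi_i(w_i(U))$. For the inequality $\le$, replace the component of $z\in\R^d$ orthogonal to $E+U\R^T$ by its norm. This preserves distances to the centers and does not increase the distance to $x_i$. For $\ge$, use $d>2T$ to embed $W$ isometrically in $\R^d$, sending $\bar c_t$ to $e_t+U\kappa_t$ and $(x_i^E,w_i(U))$ to $x_i$.

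We need three lemmas, which are proved in Appendix \ref{app:aux}.

\begin{lemma}\textsc{(Entropy of an Orbit)}\label{lem:orbit}
Let $T\le n$, $\gamma_0>0$ and $\|v_i\|\le n^3$. Let $\mathcal M$ be a family of at most $Cn^2$ matrices with $T$ columns, and put $|q|_{\mathcal M}=\max_{M\in\mathcal M}\|Mq\|$. Let $\Sigma\succeq I_T$ satisfy $\|M\Sigma^{-1/2}\|_F\le\gamma_0$ for all $M\in\mathcal M$. Suppose each $\Psi_i$ is $2n\gamma_0$-Lipschitz and
\begin{equation}\label{eq:rot}
|\Psi_i(O_\alpha^qw)-\Psi_i(w)|\le|\alpha|\,|q|_{\mathcal M}\quad\text{for all $w$, $\alpha$ and unit $q$}.
\end{equation}
Then the vectors $(\Psi_i(w_i(U)))_i$, as $U$ varies, have a $C\gamma_0$-cover of log-cardinality at most $C(T^2+\tr\Sigma)\log^2n$.
\end{lemma}

\begin{lemma}\textsc{(Rotation about the Nearest Center)}\label{lem:anchor}
For each $t$ there is a matrix $M_t$ with $\|M_t\|_F\le C\sqrt{\log n}$ such that, whenever $\bar c_t$ is a center nearest to $z\in W$ and $q$ is a unit vector,
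\[
\Big|\frac d{d\alpha}\bar g\big(\bar c_t+O_\alpha^q(z-\bar c_t)\big)\Big|_{\alpha=0}\le\|M_tq\| .
\]
\end{lemma}

\begin{lemma}\textsc{(Steep Points)}\label{lem:steep}
For $0<\theta\le2p$, let $Z_\theta$ be the set of $z\in W$ for which some $z^-$ has $\|z-z^-\|=1/p$ and $|\bar g(z)-\bar g(z^-)|\ge\theta/(16p)$. Every point of $Z_\theta$ is within $C\sqrt{\log n}/\theta$ of a center. Moreover, $Z_\theta$ has a $(C/\theta)$-net $\mathcal N_\theta\subset Z_\theta$ with $|\mathcal N_\theta|\le C\mathsf s^2/\theta^2$.
\end{lemma}

We now verify \eqref{eq:rot}. Let $z$ attain the maximum in $\Psi_i(w)$, let $\varrho=\|z-(x_i^E,w)\|$, and let $\bar c_t$ be a center nearest to $z$. Use $\bar c_t+O_\alpha^q(z-\bar c_t)$ as a competitor in $\Psi_i(O_\alpha^qw)$. Its distance from $O_\alpha^qz$ is $\|\bar c_t-O_\alpha^q\bar c_t\|\le|\alpha||\langle\kappa_t,q\rangle|$. Lemma \ref{lem:anchor} gives, for both signs of $\alpha$,
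\begin{equation}\label{eq:dini}
\Psi_i(O_\alpha^qw)-\Psi_i(w)\ge-|\alpha|\big(\|M_tq\|+V'(\varrho)|\langle\kappa_t,q\rangle|\big)-o(|\alpha|).
\end{equation}

If $V'(\varrho)\le8\sqrt{\log n}$, the second term is at most $8|\langle\sqrt{\log n}\,\kappa_t,q\rangle|$. Otherwise choose $\theta$ with $\theta\le V'(\varrho)<2\theta$ from the set
\[
\Theta=\{2^j\cdot8\sqrt{\log n}:j\ge0\}\cap(0,2p].
\]
Since $V'(\varrho)=2p\min\{\varrho,1\}^{p-1}\ge8$, we have $p\ge4$ and $\varrho\ge1/2$. So $V'\ge\theta(1-2/p)^{p-1}\ge\theta/16$ on $[\varrho-1/p,\varrho]$. Moving $z$ by $1/p$ towards $(x_i^E,w)$ therefore saves at least $\theta/(16p)$ in penalty. As $z$ is a maximizer and $\ell_i$ is $1$-Lipschitz, $z\in Z_\theta$.

Let $z_*\in\mathcal N_\theta$ be within $C/\theta$ of $z$, and let $\kappa(z_*)$ be its $\R^T$-component. Then
\[
V'(\varrho)|\langle\kappa_t,q\rangle|\le2|\langle\theta\kappa(z_*),q\rangle|+2|\langle\theta(\kappa_t-\kappa(z_*)),q\rangle|,
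\]
and $\|\theta(\kappa_t-\kappa(z_*))\|\le C\sqrt{\log n}$ by Lemma \ref{lem:steep}.

Accordingly, let $\mathcal M$ consist of $9$ times each of the following, for $t\le T$, $\theta\in\Theta$ and $z_*\in\mathcal N_\theta$:
\begin{itemize}
\item the matrices $M_t$ and the row vectors $\sqrt{\log n}\,\kappa_t^\top$;
\item those row vectors $\theta(\kappa_t-\kappa(z_*))^\top$ that satisfy the last norm bound;
\item the row vectors $\theta\kappa(z_*)^\top$.
\end{itemize}
There are at most $C\mathsf s^2\le Cn$ net points in total, so $|\mathcal M|\le Cn^2$. The function $\alpha\mapsto\Psi_i(O_\alpha^qw)$ is Lipschitz. By \eqref{eq:dini}, applied at each point of the arc, its derivative is at most $|q|_{\mathcal M}$ in absolute value wherever it exists. This proves \eqref{eq:rot}.

Take
\[
\Sigma=T\Big((\log n)I_T+\sum_{\theta\in\Theta}\sum_{z_*\in\mathcal N_\theta}\theta^2\kappa(z_*)\kappa(z_*)^\top\Big).
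\]
Then $\|M\Sigma^{-1/2}\|_F\le C\gamma$ for all $M\in\mathcal M$. For the first two groups this follows from $\|M\|_F\le C\sqrt{\log n}$. For the third, $\Sigma\succeq Tbb^\top$ implies $b^\top\Sigma^{-1}b\le1/T$. Also $\|\kappa(z_*)\|\le2+C\sqrt{\log n}/\theta\le C$ and $|\Theta|\le C\log n$, so
\[
\tr\Sigma\le C(T^2+\mathsf s^2T)\log n .
\]
Finally, $\Psi_i$ has Lipschitz constant at most $2p\le2n\gamma$. Lemma \ref{lem:orbit} with $\gamma_0=C\gamma$, together with Steps 1 and 2, proves \eqref{eq:entropy}.

\medskip\noindent\textbf{Step 4: Chaining.}
The set $\mathcal A$ lies within distance $1$ of $(\ell_i(0))_i$. Let $J$ be the largest integer with $4^J\le\max\{1,\sqrt{n/\log^3n}\}$. Chain through the covers \eqref{eq:entropy} with $T=4^j$, $j=0,\dots,J$, and apply Massart's finite class bound to each link. This gives
\[
\Rad(\mathcal G)\le C2^{-J}+C\sum_{j=0}^J2^{-j}(4^j+\mathsf s2^j)\sqrt{\frac{\log^3n}n}\le C\frac{\log^{3/4}n}{n^{1/4}}+C\mathsf s\frac{\log^{5/2}n}{\sqrt n}.
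\]
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:rf}}\label{app:rf}
Take $R=1$ and $N<\infty$. We first treat one base kernel, with feature law $\mu$ and empirical feature law $\widehat\mu$. Put $\delta'=\delta/(4m)$. For a fixed event $A$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\mathbb P\big(\widehat\mu(A)>2\mu(A)+x/N\big)\le e^{-x}.
\end{equation}

Let $\widetilde\varphi=\varphi\,\mathbf 1\{\|\zeta\|\le\Gamma\}$. By \eqref{eq:chernoff} and Cauchy--Schwarz, with probability $1-\delta'$, replacing $\varphi$ by $\widetilde\varphi$ changes every $f$ by at most $C\mathsf E_N$. Call the result $\widetilde f$. We approximate it by $g_b=\int b(\xi)\widetilde\varphi(\cdot\,;\xi)\mu(d\xi)$ with $\|b\|_{L_2(\mu)}\le7$. By \eqref{eq:feature}, $g_b$ has RKHS norm at most $7$.

Both $\widetilde f$ and $g_b$ are $C\Gamma$-Lipschitz. It is therefore enough to approximate on a net $Z$ of $\bigcup_i\ball(x_i,14n\epsilon)$ with mesh $1/(\Gamma\sqrt N)$. We can take $\log|Z|\le Cd\log(nN(2+\epsilon\Gamma))$. For $a\in\R^Z$, let $X_a(\xi)=\sum_za_z\widetilde\varphi(z;\xi)$. By the minimax theorem and Cauchy--Schwarz,
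\begin{equation}\label{eq:minimax}
\min_b\max_{z\in Z}|\widetilde f(z)-g_b(z)|\le\max_{\|a\|_1\le1}\big(\|X_a\|_{L_2(\widehat\mu)}-7\|X_a\|_{L_2(\mu)}\big).
\end{equation}

Let $t$ range over the powers of two in $[N^{-1/2},1]$. Let $A_t$ be the set of averages of $\lceil64t^{-2}\log(4N)\rceil$ signed coordinate vectors. Given $a$ with $\|a\|_1\le1$, sample these vectors independently with mean $a$. By Hoeffding's inequality and Fubini's theorem, some $a'\in A_t$ satisfies $(\mu+\widehat\mu)(|X_a-X_{a'}|>t/4)\le1/N$. Apply \eqref{eq:chernoff} to the events $\{|X_{a'}|>3t/4\}$ and take a union bound. With probability $1-\delta'$, for all $a$ and $t$,
\[
\widehat\mu(|X_a|>t)\le2\mu(|X_a|>t/2)+\frac{3+\log|A_t|+\log(2/(t\delta'))}N .
\]
For $|x|\le2$ we have $x^2\le4/N+\sum_t4t^2\mathbf 1\{|x|>t\}$ and $\sum_tt^2\mathbf 1\{|x|>t/2\}\le16x^2/3$. Summing over $t$ gives
\[
\|X_a\|^2_{L_2(\widehat\mu)}\le\tfrac{128}3\|X_a\|^2_{L_2(\mu)}+C\mathsf E_N^2 .
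\]
Since $128/3<49$, the right side of \eqref{eq:minimax} is at most $C\mathsf E_N$.

With probability $1-\delta/2$ this holds for all $m$ kernels. A member of $\F_{m,N}(1)$ has the form $\sum_j\sqrt{\omega_j}\|\beta_j\|f_j$, where $f_j$ uses only the $j$th kernel and has a unit coefficient vector. Replace each $f_j$ by its approximant. The error is at most $C\mathsf E_N$ because $\sum_j\sqrt{\omega_j}\|\beta_j\|\le1$. The result has $\mathcal H_{K_\omega}$-norm at most $7$ by \eqref{eq:feature}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{The penalized losses.} Work on the event of Lemma \ref{lem:rf}, with $g=f$ if $N=\infty$. Fix $\lambda\in\Lambda$. A displacement longer than $14n\epsilon$ has penalty above $14LR$, so it matters for neither $f$ nor $g$. Hence $|\phi_{f,\lambda}-\phi_{g,\lambda}|\le CLR\,\mathsf E_N$ on the sample.

Apply Proposition \ref{prop:rad} with radius $7R$ and $D=\epsilon(14LR/\lambda)^{1/p}\le\epsilon(14n)^{1/p}$. If $p\ge\log n$, then $D\le C\epsilon$ and $\varpi(D/\bar p)\le C\varpi(\epsilon/\bar p)$. If $p<\log n$, the second term of the proposition is at most a constant times the first. Thus
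\[
\Rad(\{\phi_{f,\lambda}\}_f)\le CLR\big(n^{-1/4}\log^{3/4}n+\mathsf S_n\log^{5/2}n+\mathsf E_N\big).
\]
The functions $\phi_{f,\lambda}$ take values in $[0,B]$. By contraction, passing to $(\phi_{f,\lambda}-v)_+$ with $v\in[0,B]$ adds at most $B/\sqrt n$ to this bound.

For a class with values in $[0,B]$, each one-sided uniform deviation of the empirical mean is at most $2\Rad+3B\sqrt{\log(2/\delta')/(2n)}$ with probability $1-\delta'$ \cite[Theorem 3.3]{MRT}. Apply this conditionally on the features, for both signs and all $\lambda\in\Lambda$, with $\delta'=\delta/(12n)$. With probability $1-\delta$ overall,
\begin{equation}\label{eq:stop}
\big|\E_Q(\phi_{f,\lambda}-v)_+-\E_{\Qn}(\phi_{f,\lambda}-v)_+\big|\le\Delta':=\Delta-LR/n\quad\text{for all }f,\lambda,v .
\end{equation}

\textbf{The KL ball.} Normalize $B=1$ and write $Z=\phi_{f,\lambda}$. Convexity gives $\log\E_Qe^{aZ}\le(e^a-1)\E_QZ$. Also $(e^a-1)/a\le1+a/(2(1-a/3))$ for $0<a<3$. Optimizing in \eqref{eq:kl} yields
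\[
\mathsf K_r(Z;Q)\le\E_QZ+\sqrt{2r\E_QZ}+r/3 .
\]
By Lemma \ref{lem:dual} for $\Qn$ with $r=0$, and \eqref{eq:stop} with $v=0$, some $\lambda\in\Lambda$ has $\lambda+\E_QZ\le\mathsf U$. Lemma \ref{lem:dual} for $Q$ now gives \eqref{eq:main1}.

For $z\in[0,1]$ we have $e^{az}=1+az+\int_0^1a^2e^{av}(z-v)_+\,dv$. So \eqref{eq:stop} implies $|\E_Qe^{aZ}-\E_{\Qn}e^{aZ}|\le ae^a\Delta'$. Both expectations are at least $1$, so the same bound holds for their logarithms. The function $G_Q(a)=a^{-1}\log\E_Qe^{aZ}$ is nondecreasing, for every $Q$. Given $a,t>0$, put $a'=\min\{a,t\}$. Then
\[
\mathsf K_r(Z;Q)\le\frac r{a'}+G_Q(a')\le\frac ra+G_{\Qn}(a)+\frac rt+e^t\Delta' .
\]
Minimize over $a$, repeat with $Q$ and $\Qn$ exchanged, and apply Lemma \ref{lem:dual}. This proves \eqref{eq:main2}.

For $\epsilon=0$ we have $\risk_r(f;Q)=\mathsf K_r(\ell_f;Q)$. Symmetrization, contraction and McDiarmid's inequality give \eqref{eq:stop} for $\ell_f$, with right side $2L\mathfrak R^n(\F_{m,N}(R))+2B/\sqrt n+B\sqrt{\log(2/\delta)/(2n)}$. The argument for the KL ball is unchanged. \hfill$\blacksquare$

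\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $a_0=\epsilon/\bar p$, and let $\nu$ belong to a base kernel that attains $\varpi(a_0)$. Put $\beta(a)^2=\int(1-e^{-sa^2})^2\nu(ds)$, $a_j=2^ja_0$ and $J=\lceil\log_2(2n)\rceil$. If $sa_J^2\ge1$, the least $j\ge0$ with $sa_j^2\ge1$ satisfies $4^{-j}(1-e^{-sa_j^2})^2\ge c\min\{1,sa_0^2\}$. Otherwise $sa_0^2<4^{-J}$. Hence
\[
\sum_{j=0}^J4^{-j}\beta(a_j)^2\ge c\big(\varpi(a_0)^2/2-4^{-J}\big)\ge c\,\varpi(a_0)^2/4 .
\]
So some $a\ge a_0$ satisfies $\beta(a)/a\ge c\,\varpi(a_0)/(a_0\sqrt{\log n})$. Define
\[
F(\varrho)=\frac R{\beta(a)}\int(1-e^{-sa^2})e^{-s\varrho^2}\nu(ds).
\]
This function is nonincreasing with values in $[0,R]$, and $F(0)-F(a)=R\beta(a)$. Apply \eqref{eq:feature} to the direct integral of the Gaussian feature maps. It shows that $f_z=F(\|\cdot-z\|)$ lies in $\F_{m,\infty}(R)$ for every $z$.

If all inputs are at distance $\varrho$ from $z$, the robust risk of $f_z$ does not depend on $r$. It equals
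\[
G(\varrho)=\sup\{\E F((\varrho-\tau)_+):\ \tau\ge0,\ \|\tau\|_{L_p}\le\epsilon\}.
\]
Clearly $G(\epsilon)=F(0)$. Since $a\ge\epsilon/p$, Markov's inequality gives $\mathbb P(\tau\ge\epsilon+a)\le1/2$. Thus $G(\varrho)\le F(0)-R\beta(a)/2$ for $\varrho\ge\epsilon+2a$.

The sequence $\varrho_l=\epsilon(1-n^{-1/2})^{-l/2}$ has increments at least $\epsilon/(2\sqrt n)$. As $a\ge\epsilon/\sqrt n$, it reaches $\epsilon+2a$ within $5a\sqrt n/\epsilon$ steps. So for some $l\ge1$,
\[
G(\varrho_{l-1})-G(\varrho_l)\ge\frac{R\beta(a)\epsilon}{10a\sqrt n}\ge\frac{cR\,\mathsf S_n}{\sqrt{\log n}} .
\]
Let $b_1,\dots,b_{2n}$ be orthonormal, and let $Q$ be uniform on the points $\varrho_lb_i/\sqrt2$, with a constant label. Any sample misses a set $I$ of $n$ indices. Take $z=\varrho_l(2n)^{-1/2}\sum_{i\in I}b_i$. The points indexed by $I$ are at distance $\varrho_{l-1}$ from $z$, and the others are at distance $\varrho_l$. Therefore $\risk_r(f_z;\Qn)=G(\varrho_l)$. Transporting the two halves of $Q$ separately gives $\risk_r(f_z;Q)\ge\frac12(G(\varrho_{l-1})+G(\varrho_l))$. \hfill$\blacksquare$

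\section{Proof of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:orbit}}
Write $w_i(U)=(\eta_i(U),h_i(U))$, abbreviate $\Psi_i(w_i(U))$ to $\Psi_i(U)$, and put
\[
d_i(U,U')=\max\{h_i(U),\,h_i(U'),\,\|\eta_i(U)-\eta_i(U')\|\}.
\]
This is symmetric and satisfies the triangle inequality, though $d_i(U,U)$ may be positive.

\medskip\noindent\textbf{A geometric inequality.} We claim that
\begin{equation}\label{eq:geo}
d_i(U,U')\,|\Psi_i(U)-\Psi_i(U')|\le\pi\,|\eta_i(U)-\eta_i(U')|_{\mathcal M}.
\end{equation}
Call the two points $(\eta,h)$ and $(\eta',h')$. Both have norm $\|v_i\|$, so they coincide if $\eta=\eta'$. Otherwise let $q=(\eta'-\eta)/\|\eta'-\eta\|$. The points differ only in the plane of $O^q_\alpha$, where they lie on one upper half circle, of radius $A$ say. One is thus carried to the other by a rotation through the angle
\[
\alpha=\int_{\langle\eta,q\rangle}^{\langle\eta',q\rangle}\frac{dx}{\sqrt{A^2-x^2}}\le\int_0^1\frac{\|\eta'-\eta\|\,dt}{\sqrt{(1-t)h^2+th'^2}}\le\frac{2\|\eta'-\eta\|}{\max\{h,h'\}} .
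\]
Here we used the concavity of $A^2-x^2$. Also $\alpha\le\pi$. Hence $\alpha\,d_i(U,U')\le\pi\|\eta'-\eta\|$, and \eqref{eq:geo} follows from \eqref{eq:rot}.

\medskip\noindent\textbf{One round of sketching.} For a finite nonempty set $\mathcal U$ of isometries, let
\[
\rho_i(\mathcal U)=\max\Big\{\frac1n,\ \max_{U,U'\in\mathcal U}d_i(U,U')\Big\}.
\]
We find $\mathcal U'\subset\mathcal U$ with $\log(|\mathcal U|/|\mathcal U'|)\le C(T^2+\tr\Sigma)\log n$ such that
\begin{equation}\label{eq:round}
|\eta_i(U)-\eta_i(U')|_{\mathcal M}\le C\gamma_0\,\rho_i(\mathcal U)\quad\text{for all $i$ and all }U,U'\in\mathcal U' .
\end{equation}

Choose an orthonormal basis of $\R^T$ in which $\Sigma=\operatorname{diag}(\Sigma_j)$, and let $u_j$ be the columns of $U$. Fix $U_0\in\mathcal U$ and define the residuals $b_i(U)=v_i-U\eta_i(U_0)$. Then
\[
U^\top b_i(U)=\eta_i(U)-\eta_i(U_0),\qquad\|b_i(U)\|^2=h_i(U)^2+\|\eta_i(U)-\eta_i(U_0)\|^2\le2\rho_i(\mathcal U)^2 .
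\]
Draw independent standard Gaussian vectors $G_{jl}\in E^\perp$ for $l\le k_j:=\lceil\Sigma_j\log n\rceil$, and set
\[
\widetilde u_j=\frac{\sqrt{\pi/2}}{k_j}\sum_l\operatorname{sgn}(\langle G_{jl},u_j\rangle)\,G_{jl},\qquad
\Xi_U(b)=\big(\sqrt{\Sigma_j}\,\langle\widetilde u_j-u_j,b\rangle\big)_{j\le T}.
\]
For fixed $U$ and $b$, the coordinates of $\Xi_U(b)$ are independent, centered and sub-Gaussian, with variance proxy $C\|b\|^2/\log n$.

Call $U$ \emph{good} if $|\langle e,\Xi_U(b)\rangle|\le C\|b\|$ whenever $b$ is one of the $b_i(U)$ or $u_j$, and $e$ is a coordinate vector or belongs to a fixed orthonormal basis of right singular vectors of some $M\Sigma^{-1/2}$. These are at most $Cn^4$ conditions. For large $C$, each $U$ is good with probability at least $1/2$. Fix a draw for which at least half of $\mathcal U$ is good. For good $U$,
\begin{equation}\label{eq:good}
|\Sigma^{-1/2}\Xi_U(b_i(U))|_{\mathcal M}\le C\gamma_0\,\rho_i(\mathcal U).
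\end{equation}

Classify the good isometries by the signs $\operatorname{sgn}\langle G_{jl},u_j\rangle$, and by the $T^2$ coordinates of the vectors $\Xi_U(u_j)$ rounded down to multiples of $n^{-5}$. There are at most $2^{\sum_jk_j}(Cn^5)^{T^2}$ classes. Let $\mathcal U'$ be a largest one. Its members share the matrix $\widetilde U=(\widetilde u_j)_j$. For $U,U'\in\mathcal U'$,
\begin{align*}
\eta_i(U)-\eta_i(U')&=U^\top b_i(U)-U'^\top b_i(U')\\
&=\Sigma^{-1/2}\big(\Xi_{U'}(b_i(U'))-\Xi_U(b_i(U))\big)+\widetilde U^\top(U'-U)\eta_i(U_0).
\end{align*}
Since $U^\top U=U'^\top U'=I_T$, every entry of $\Sigma^{1/2}\widetilde U^\top(U'-U)$ is at most $n^{-5}$ in absolute value. So the last term has $|\cdot|_{\mathcal M}$-seminorm at most $\gamma_0Tn^{-5}\|v_i\|\le\gamma_0/n$. With \eqref{eq:good}, this proves \eqref{eq:round}.

\medskip\noindent\textbf{Iteration.} Let $\mathcal U_0$ be a finite set of isometries whose vectors $(\Psi_i(U))_i$ are pairwise more than $C_1\gamma_0$ apart. Run $J=\lceil\log_2(2n^4)\rceil$ rounds to obtain $\mathcal U_0\supset\dots\supset\mathcal U_J$. Fix $i$. The numbers $\rho_i(\mathcal U_l)$ lie in $[1/n,2n^3]$, so $\rho_i(\mathcal U_{l+1})\ge\rho_i(\mathcal U_l)/2$ for some $l<J$.

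If $\rho_i(\mathcal U_{l+1})=1/n$, the Lipschitz bound shows that $\Psi_i$ oscillates by at most $4\gamma_0$ on $\mathcal U_{l+1}$. Otherwise $\rho_i(\mathcal U_{l+1})=d_i(U_1,U_2)$ for some $U_1,U_2\in\mathcal U_{l+1}$, possibly equal. By the triangle inequality, every $U\in\mathcal U_{l+1}$ has $d_i(U,U_k)\ge\rho_i(\mathcal U_l)/4$ for $k=1$ or $k=2$. By \eqref{eq:geo} and \eqref{eq:round}, $\Psi_i$ differs by at most $C\gamma_0$ on any pair in $\mathcal U_{l+1}$ that is this far apart. Joining any two isometries through $U_1$ and $U_2$ bounds the oscillation by $3C\gamma_0$.

Thus every $\Psi_i$ oscillates by at most $C\gamma_0$ on $\mathcal U_J$. For large $C_1$ this forces $|\mathcal U_J|=1$, so $\log|\mathcal U_0|\le C(T^2+\tr\Sigma)\log^2n$. A maximal separated set is the required cover. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:anchor}}
Let $\nu$ be the Sch\"onberg measure of $\psi$. Put $g_s=\sum_la_le^{-s\|\cdot-\bar c_l\|^2}$, and let $\mathsf n_s$ be its norm in the RKHS of the Gaussian kernel with parameter $s$. Then
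\begin{equation}\label{eq:ns}
\bar g=\int g_s\,\nu(ds),\qquad\int\mathsf n_s^2\,\nu(ds)=\sum_{l,l'}a_la_{l'}\psi(\|\bar c_l-\bar c_{l'}\|)\le4 .
\end{equation}

Move the origin to $\bar c_t$. Write $z=(y,h)$ and $\bar c_l=(b_l,0)$ with $y,b_l\in E\times\R^T$. If $z=0$ the derivative vanishes. Otherwise $r_l:=\|z-\bar c_l\|\ge\|z\|>0$, and up to sign the derivative is $\int Y_s\,\nu(ds)$, where
\[
Y_s=2sh\sum_la_l\langle b_l,q\rangle e^{-sr_l^2}.
\]

Suppose $s\|z\|^2>2\log n$. Since $|h|\le r_l$, $\|b_l\|\le2r_l$ and $xe^{-x}\le e^{-x/2}$, we get $|Y_s|\le4\sqrt T/n\le4/\sqrt n$.

Now suppose $s\|z\|^2\le2\log n$. Use the expansion
\[
e^{-s\|y-b\|^2}=\sum_{j\ge0}\langle\chi_j(y),\chi_j(b)\rangle,\qquad\chi_j(y)=e^{-s\|y\|^2}\sqrt{(2s)^j/j!}\;y^{\otimes j}.
\]
The tensors $A_{s,j}=\sum_la_l\chi_j(b_l)$ satisfy $\sum_j\|A_{s,j}\|^2=\mathsf n_s^2$. Let $A[q]$ denote the contraction of one index with $q$. Since $\sqrt{2s}\,\langle b,q\rangle\chi_j(b)=\sqrt{j+1}\,\chi_{j+1}(b)[q]$,
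\[
Y_s=\sqrt{2s}\,he^{-sh^2}\sum_{j\ge0}\sqrt{j+1}\,\langle\chi_j(y),A_{s,j+1}[q]\rangle .
\]
The prefactor is at most $1$ in absolute value. The numbers $\|\chi_j(y)\|^2$ are the probabilities of a Poisson variable $X$ with mean $2s\|y\|^2\le4\log n$. With $J=\lceil24\log n\rceil$,
\[
\sum_{j\ge J}(j+1)\|\chi_j(y)\|^2\le2^{-J}\E4^X\le2^{-J}n^{12}\le n^{-2}.
\]
By Cauchy--Schwarz, $|Y_s|\le\big(J\sum_{j=1}^J\|A_{s,j}[q]\|^2\big)^{1/2}+\mathsf n_s/n$.

Integrate over both ranges of $s$. The squared derivative is at most
\[
2J\int\sum_{j=1}^J\|A_{s,j}[q]\|^2\,\nu(ds)+\frac Cn\|q\|^2 .
\]
This quadratic form in $q\in\R^T$ depends on $t$ but not on $z$. By \eqref{eq:ns}, its trace is at most $8J+CT/n\le C\log n$. Let $M_t$ be its square root. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:steep}}
Let $z'$ be at distance $\varrho>0$ from the nearest center. If $s\varrho^2\le2\log n$, the reproducing property gives $\|\nabla g_s(z')\|\le\sqrt{2s}\,\mathsf n_s\le2\sqrt{\log n}\,\mathsf n_s/\varrho$. If $s\varrho^2>2\log n$, termwise differentiation gives $\|\nabla g_s(z')\|\le2\sqrt T/(n\varrho)$. By \eqref{eq:ns},
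\[
\|\nabla\bar g(z')\|\le C\sqrt{\log n}/\varrho .
\]
For $z\in Z_\theta$, the segment $[z^-,z]$ contains either a center or a point where $\|\nabla\bar g\|\ge\theta/16$. Its length is $1/p\le2/\theta$. This proves the first claim.

Let $z_1,\dots,z_k\in Z_\theta$ be pairwise at least $A/\theta$ apart, where $A\ge8$. Put $\mathsf d_j=\pm(K(z_j,\cdot)-K(z_j^-,\cdot))$, where $K$ is the kernel with profile $\psi$ on $W$. Choose the signs so that $\langle\bar g,\mathsf d_j\rangle\ge\theta/(16p)$. We have $\|\mathsf d_j\|\le\varpi(1/p)=\mathsf s/p$. Distinct segments $[z_j^-,z_j]$ are at least $A/(2\theta)$ apart. The inner product $\langle\mathsf d_j,\mathsf d_{j'}\rangle$ is a mixed second difference of $K$, so \eqref{eq:der} bounds it by $C\theta^2/(Ap)^2$ for $j\ne j'$. As $\|\bar g\|\le2$,
\[
\Big(\frac{k\theta}{16p}\Big)^2\le4\Big\|\sum_j\mathsf d_j\Big\|^2\le\frac{4k\mathsf s^2}{p^2}+\frac{Ck^2\theta^2}{A^2p^2}.
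\]
For a large universal constant $A$ this gives $k\le C\mathsf s^2/\theta^2$. A maximal such set is the required net. \hfill$\blacksquare$

\end{document}
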